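# The oracle property of the seamless $L_0$ penalty in generalized linear models with arbitrary null covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Wang and Lin (2012) showed that some local minimizer of the seamless $L_0$ (SELO) penalized likelihood has the oracle property when $p^5/n\to0$. Later theory for generalized linear models allows $p\gg n$, but places regularity conditions on the null covariates. For canonical links, we prove the oracle property of the unrestricted global minimizer with no boundedness, moment, leverage or eigenvalue condition on these covariates. Apart from separation between the true model and its competitors, the design condition concerns one number: the sum $\xi_n$ of the squared leverages of the true model. The penalty level may be as low as $(1+\eta)(\log p)/n$, and the constant 1 is optimal. At this level, with bounded true natural parameters, selection is consistent if $\xi_n=o\{\log p/(\log\log p)^3\}$ and can fail if $\xi_n\ge C\log p$. Asymptotic normality holds if $\xi_n\to0$. We also show that BIC is consistent for $p\le n^{1/2-\eta}$ under the same kind of conditions.

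**Key words:** Arbitrary design; BIC; Leverage; Model selection; Oracle property; Penalized likelihood; SELO penalty.

## 1 Introduction

The candidate predictors in a generalized linear model (GLM) are often irregular. In a sequencing study, many variants are carried by a handful of subjects and many others are nearly duplicated. Most have no effect on the response. One would like a selection procedure to discard such null covariates however they are distributed.

Fan and Li (2001) established the oracle property of nonconcave penalized likelihood, and Fan and Peng (2004) extended it to $p^5/n\to0$. Dicker et al. (2013) introduced the SELO penalty for least squares. Li et al. (2012) carried it over to GLMs and obtained an oracle local minimizer when $p^5/n\to0$. They also proved consistency of BIC tuning when $\log p$ and the true model size $s$ are both $o(\log n)$.

Much larger $p$ is now allowed. Fan and Lv (2011), Fan et al. (2014), Loh and Wainwright (2017), and Gauss and Nagler (2024) prove oracle results under tail and curvature or incoherence conditions that involve the null covariates. The information criteria of Fan and Tang (2013) and Barber and Drton (2015) require bounds on the entries or moments of all covariates, and a cap on the model size. Among Bayesian results, Lee et al. (2024) require $s^3\log p=o(n)$. For fixed-design logistic and Poisson models, Li and Lu (2026) require $s^2\log p=o(n)$ and $s^3=o(n\log p)$, with entry and sparse eigenvalue bounds. Closest in spirit to our work, Shen et al. (2012) treat global $L_0$ solutions under Hellinger separation, but assume a bracketing entropy bound for the submodels.

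In the normal linear model, $L_0$ methods need little beyond separation, because likelihood ratios are exact quadratic forms (Zhang and Zhang 2012; Guo et al. 2020). In other GLMs the quadratic approximation fails for an irregular covariate. Chardon et al. (2026) showed that in logistic regression with $d\ge3$ coefficients, the log-likelihood ratio is of order $d\log(en/d)$ in the worst case over designs and parameters. A bound of this kind charges for all $s$ true coefficients and loses the leading constant.

In this paper we show that adding any $k$ null covariates to the true model raises the log-likelihood by at most $\{1+o_p(1)\}k\log p$. The bound holds simultaneously for all $k$, and its hypotheses concern only the true model. From a stronger form of it we derive the oracle property of the global SELO-GLM minimizer, with explicit constants. When the leverages of the true model are of order $s/n$, the sparsity condition for selection is $s^2(\log\log p)^3=o(n\log p)$, which is sharp up to the iterated logarithm. Normality needs $s^2=o(n)$, the familiar barrier for a known model (Portnoy 1988; Lin et al. 2024).

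Section 2 defines the estimator. Section 3 states the oracle and BIC results. Section 4 gives examples showing that the conditions are sharp, and Section 5 discusses what remains open. Proofs are in the Appendix.

## 2 Methods

### 2.1 The model

Let $Y_1,\dots,Y_n$ be independent, with densities $\exp\{y\theta_i-b(\theta_i)\}$ relative to a fixed measure, where
$$\theta_i=\beta_0+\sum_{j=1}^pX_{ij}\beta_j .$$
A known dispersion is absorbed into $Y_i$ and $b$. We assume that $\Theta=\{b<\infty\}$ is open and that $b''>0$ on $\Theta$. The log-likelihood is $\ell_n(\beta)=\sum_i\{Y_i\theta_i-b(\theta_i)\}$, which equals $-\infty$ if some $\theta_i\notin\Theta$. The design is fixed; random designs are handled by conditioning.

### 2.2 The SELO-GLM estimator

For $\lambda_n,\tau_n>0$, let
$$Q_n(\beta)=-\frac1n\ell_n(\beta)+\sum_{j=1}^pp_{SELO}(\beta_j),\qquad p_{SELO}(x)=\frac{\lambda_n}{\log2}\log\Big(\frac{|x|}{|x|+\tau_n}+1\Big).$$
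We study global minimizers $\hat\beta$ of $Q_n$ over $\mathbb R^{p+1}$, with no constraint on their norm or support. Write $L=n\lambda_n$. Each variable costs at most $L$ units of log-likelihood.

## 3 Theoretical Properties

### 3.1 Problem setup and notation

The support of $\beta$ is $\{j\ge1:\beta_j\ne0\}$. The true vector $\beta^*$ has support $A$, with $s=|A|$ and $\rho_n=\min_{j\in A}|\beta_j^*|$. All of these may depend on $n$. We say that the oracle MLE exists if $\ell_n$ has a unique maximizer among vectors supported in $A$.

Let $\theta_i^*$ be the true natural parameters, and put
$$W_i=b''(\theta_i^*),\qquad \varepsilon_i=\frac{Y_i-b'(\theta_i^*)}{\sqrt{W_i}},\qquad \psi_i(x)=\log Ee^{x\varepsilon_i}.$$
Let $Z$ have rows $\sqrt{W_i}(1,X_{i1},\dots,X_{ip})$. For $S\subset\{1,\dots,p\}$, the submatrix $Z_S$ and subvector $\beta_S$ always include the intercept. Let $V_S\subset\mathbb R^n$ be the column space of $Z_S$.

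The information matrix of the true model is $I_A=Z_A^TZ_A/n$, with smallest eigenvalue $\phi_n$. Let $H$ be the orthogonal projection onto $V_A$. Its diagonal entries $h_i$ are the leverages of the true model. Define
$$\xi_n=\sum_{i=1}^nh_i^2 .$$

Because the penalty is not scale invariant, $\tau_n$ has to be compared with a scale for the columns. We use
$$\Gamma_n=\max_{1\le j\le p}\ \sup\Big\{\frac1n\sum_ib''(\theta_i)X_{ij}^2:\ \theta\in\Theta^n,\ \sum_ib'(\theta_i)=\sum_iY_i\Big\},$$
with $\sup\emptyset=0$. For normal and logistic models with standardized columns, $\Gamma_n=O(1)$. For the Poisson model, $\Gamma_n\le\bar Y\max_{i,j}X_{ij}^2$.

### 3.2 The oracle property of SELO-GLM

Fix $\eta\in(0,1)$. Our conditions are as follows.

**(A)** There is $K=K_n\ge1$, with $\log K=o(L)$, such that every $\psi_i$ is finite and satisfies $|\psi_i'''|\le K$ on $[-1/K,1/K]$.

**(B)** $K^c\xi_n(\log L)^3/L\to0$ for every fixed $c$.

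**(C)** $L\to\infty$, $\log p\le(1-\eta)L$, and $(s+1)^3\Gamma_n\tau_n^2/\lambda_n\to0$ in probability.

To measure separation, put
$$d(x)=\frac{|x|}{1+3K|x|},\qquad D(w)=\Big\{\sum_id(w_i)^2\Big\}^{1/2},\qquad \Delta_S=\inf_{\operatorname{supp}\beta\subset S}D\{Z(\beta-\beta^*)\}.$$
For a model $S$, let $k=|S\setminus A|$, $m=|A\setminus S|$, and
$$M_S=k\log p+(m-k)L+\eta(k+m)L .$$

**(D)** Whenever $m\ge1$ and $M_S>0$,
$$\Delta_S\ge\sqrt{2m\log s}+\sqrt{2k\log p}+\sqrt{2M_S}.$$

**(E)** $K^6\xi_n\to0$, $\phi_n>0$, and $ns\lambda_n^2\tau_n^2/(\phi_n\rho_n^4)\to0$.

Conditions (A), (B) and (E) do not involve the null covariates. In (A), $K$ is constant for the normal model, and for any family if the $\theta_i^*$ stay in a compact subset of $\Theta$. For logistic and Poisson models one may take $K=e/\min(1,\min_iW_i)^{1/2}$, so slowly growing linear predictors are allowed.

Suppose $K$ is bounded. Since $\xi_n\le s+1$, condition (B) holds for every design when $s=o\{L/(\log L)^3\}$. If $\max_i h_i=O(s/n)$, then $\xi_n=O(s^2/n)$.

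The tuning conditions of Li et al. (2012) imply $L/p^2\to\infty$ and $p^3\tau_n^2/\lambda_n\to0$. They therefore imply (C) when $\Gamma_n=O_p(1)$.

Condition (D) says that null covariates cannot imitate omitted signals. The distance $D$ is the Fisher distance with the contribution of each observation capped, and $D(w)\ge\|w\|_2/(1+3K\|w\|_\infty)$. If $\log p\le(1-2\eta)L$, then (D) involves only $k<2m/\eta$, and it follows from $\Delta_S^2\ge C_\eta mL$.

**Theorem 1.** *Under (A)–(E), a global minimizer of $Q_n$ exists with probability tending to one. Any choice $\hat\beta$ of global minimizer has the following properties.*

*(i) [Estimation consistency]*
$$\|I_A^{1/2}(\hat\beta_A-\beta_A^*)\|_2=O_p\{\sqrt{(s+1)/n}\}.$$

*(ii) [Model selection consistency]*
$$P(\operatorname{supp}\hat\beta=A)\to1 .$$

*(iii) [Asymptotic normality and efficiency] If $B_n$ has a fixed number of rows and $B_nB_n^T\to\Sigma$, then*
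$$\sqrt nB_nI_A^{1/2}(\hat\beta_A-\beta_A^*)\to N(0,\Sigma)\quad\text{in distribution}.$$

*Selection does not require (E). Under (A)–(D), with probability tending to one, every global minimizer has support $A$, and a global minimizer exists whenever the oracle MLE does.*

The main step is Lemma 4 of the Appendix. One consequence of it does not involve the penalty. Let $\ell_n[S]$ be the supremum of $\ell_n$ over vectors supported in $S$. If $p\to\infty$ and (A) and (B) hold with $L=\log p$, then for all null covariates whatever,
$$\max_{\emptyset\ne T\subset A^c}\frac{\ell_n[A\cup T]-\ell_n[A]}{|T|}\le\{1+o_p(1)\}\log p. \tag{1}$$
Thus the constant in the risk inflation criterion of Foster and George (1994) remains valid where the chi-squared approximation fails.

In the next corollary the null covariates need not have any moments.

**Corollary 1.** *Let the rows of the design be i.i.d., with $\theta_i^*$ in a fixed compact subset of $\Theta$ and $\max_{j\in A}EX_{ij}^4=O(1)$. Suppose there are $c_1,c_2>0$ such that*
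$$P\Big(\Big|u_0+\sum_ju_jX_{ij}\Big|\ge c_1\Big)\ge c_2$$
*for all unit vectors $u$ with at most $3s+1$ nonzero entries. Let $p\to\infty$, $(s+1)\log p=o(n)$ and $\lambda_n=3(\log p)/n$, and let $\tau_n$ satisfy (C). Assume $\rho_n^2\ge C(\log p)/n$ for a sufficiently large constant $C$.*

*If $s^2(\log\log p)^3=o(n\log p)$, the last assertion of Theorem 1 holds. If $s^2=o(n)$ and $ns\tau_n^2\to0$, all its conclusions hold.*

### 3.3 Tuning parameter selection for SELO-GLM

Consider the criterion
$$GIC(\beta)=-2\ell_n(\beta)+a_n|\operatorname{supp}\beta|,$$
which is BIC when $a_n=\log n$.

**Theorem 2.** *Suppose (A)–(D) hold with $\lambda_n=a_n/(2n)$, and the oracle MLE exists with probability tending to one. Let $\hat\beta$ be a global minimizer at $(\lambda_n,\tau_n)$. Then*

*(a) [No important variable is lost]*
$$P\Big\{\inf_{\operatorname{supp}\beta\not\supset A}GIC(\beta)>GIC(\hat\beta)\Big\}\to1;$$

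*(b) [No null variable is retained]*
$$P\Big\{\inf_{\operatorname{supp}\beta\supsetneq A}GIC(\beta)>GIC(\hat\beta)\Big\}\to1 .$$

So the criterion selects $A$ from any collection of fits that contains $\hat\beta$, however the other fits were produced. For BIC, the dimension condition is $p\le n^{(1-\eta)/2}$. In this range (B) is automatic if $K$ is bounded and $\xi_n=O\{(s+1)^2/n\}$. The restrictions $s=o(\log n)$ and $\log p=o(\log n)$ of Li et al. (2012) are therefore not needed. The exponent $1/2$ is the one known for linear models (Chen and Chen 2008).

## 4 Examples

We say that *selection fails* if, with probability tending to one, no vector with support $A$ minimizes $Q_n$. Examples 2 and 3 use Lemma 6 of the Appendix. It shows that under (C), a minimizer with support $A$ pays a total penalty of at least $Ls-o_p(L)$ on the log-likelihood scale.

**Example 1: the constant in (C) is sharp.** Let $p\to\infty$, $\log p=o(n)$ and $L\le(1-\eta)\log p$. Take logistic regression with $\beta^*=0$, so that $K$ is bounded, $\xi_n=1/n$, and (D) is void. Put $N=\lfloor\log_2p\rfloor$. Include among the covariates every vector that equals $\pm1$ on the first $N$ observations and zero elsewhere.

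One of these columns matches the signs of the first $N$ responses. The oracle intercept is $o_p(1)$, so sending the coefficient of this column to infinity gains $N\{\log2+o_p(1)\}>L$. Selection fails for every $\tau_n$.

**Example 2: the leverage conditions are sharp, up to $(\log L)^3$ in (B).** Take Poisson regression with $n=4s\nu$, where $s,\nu\to\infty$, and $p=s+1$. On half of the sample all covariates vanish. Divide the other half into $s$ groups of size $2\nu$. Covariate $j\le s$ equals $1$ on $\nu$ members of group $j$, equals $-1$ on the other members, and vanishes elsewhere. Let $\beta_0^*=0$ and $\beta_j^*=1$ for $j\le s$. The null covariate is the indicator of the grouped half.

Here $K$ is bounded. The leverages are of order $1/\nu$ in the groups and $O(1/n)$ elsewhere, so $\xi_n\asymp s^2/n$. A model that omits $j$ is constant on group $j$. Hence $\Delta_S^2\ge cm\nu$, and (D) holds if $\log p\le(1-2\eta)L$ and $L=o(\nu)$.

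Let $\ell_{(1)}(\alpha)$ and $\ell_{(2)}(\alpha)$ be the log-likelihoods of the two halves at intercept $\alpha$, the second maximized over $\beta_1,\dots,\beta_s$. Write $\bar Y_j^\pm$ for the cell means and $U_j=\bar Y_j^+-\bar Y_j^-$. The score equation for $\beta_j$ is $2e^\alpha\sinh\beta_j=U_j$, so
$$\ell_{(2)}'(\alpha)=\nu\sum_j\big\{\bar Y_j^++\bar Y_j^--(4e^{2\alpha}+U_j^2)^{1/2}\big\}.$$
Expand $f(x)=(4+x^2)^{1/2}$ about $EU_j=2\sinh1$. Since $0<f''\le1/2$, the remainders, multiplied by $\nu$, have bounded second moments and means tending to a constant $c_*>0$. Therefore
$$\ell_{(2)}'(0)=G_n-\{c_*+o_p(1)\}s,$$
where $G_n/\sqrt n$ and $\ell_{(1)}'(0)/\sqrt n$ are independent and asymptotically centered normal. Both $-\ell_{(1)}''/n$ and $-\ell_{(2)}''/n$ tend to positive constants, uniformly on shrinking neighborhoods of zero.

Adding the null covariate gives each half its own intercept. If $s^2/n\to\infty$, the two fitted intercepts differ by order $s/n$, and the gain in log-likelihood is at least $cs^2/n$. Thus, under (C), selection fails when $\xi_n\ge C_0L$ for a large constant $C_0$. One instance is $s\asymp n^{3/5}$ with $L=3\log p$.

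If instead $s^2/n$ has a positive finite limit, then $\sqrt n$ times the oracle intercept has a normal limit with nonzero mean. Since $(I_A^{-1})_{00}$ is constant, conclusion (iii) fails even for the oracle MLE.

**Example 3: the right side of (D) cannot be multiplied by a constant $c<1$.** Take the normal model with unit variance, $p=n-1$, $L=3\log p$, and $\tau_n$ as in (C). Let $e_1,\dots,e_p$ be the discrete cosine vectors. They are orthonormal, orthogonal to the intercept, and have entries bounded by $\sqrt{2/n}$. Fix $c<c'<1$ and put $\Delta=c'\sqrt{8\log p}$. The first column is $ne_1$, and column $j\ge2$ is $ne_1+\Delta e_j$. Only $\beta_1^*=1$ is nonzero. Conditions (A) and (B) hold with $K=1$ and $\xi_n=O(1/n)$.

For $\eta\le1/9$, condition (D) concerns only $S=\emptyset$ and $S=\{j\}$ with $j\ge2$. The relevant vectors satisfy $\|w\|_\infty\le\sqrt{5/n}\,\|w\|_2$. Hence $\Delta_\emptyset$ is of order $\sqrt n$ and $\Delta_{\{j\}}\sim\Delta$. The threshold for $\{j\}$ is $\sqrt{2\log p}\,(1+\sqrt{1+6\eta})$, so the weakened condition holds for small $\eta$.

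Replacing column 1 by column $j$ changes the log-likelihood at the truth by $\Delta\langle\varepsilon,e_j\rangle-\Delta^2/2$. The maximum over $j$ is $\{4c'(1-c')+o_p(1)\}\log p$, whereas fitting the true model gains only $O_p(1)$. Selection fails.

## 5 Discussions

The global SELO-GLM estimator is insensitive to the shape of the null covariates. For a given separation, what limits it is the bias of the fit in the true model, which $\xi_n$ measures.

Three limitations remain. There is a factor $(\log L)^3$ between condition (B) and Example 2. Our proofs require a canonical link and known dispersion. Finally, the results concern global minimizers, and we do not claim that coordinate descent, or any polynomial-time method, finds one on an arbitrary design.

## Appendix

Throughout, $n$ is large and $\|\cdot\|$ is the Euclidean norm. The vector $w_B$ is $w$ with its coordinates outside $B$ set to zero. For a fixed $t\in(0,1)$ we write $c_t=t(1-t)/2$, and constants $C$ may depend on $t$. Lemmas 1–5 use only (A), (B), $L\to\infty$ and $\log p\le L$.

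### A.1. Proof of Theorem 1

Put $g_i(x)=\varepsilon_ix-\psi_i(x)$, $G(w)=\sum_ig_i(w_i)$ and $w(\beta)=Z(\beta-\beta^*)$. Then
$$\ell_n(\beta)-\ell_n(\beta^*)=G\{w(\beta)\}.$$
The function $D$ is subadditive. It satisfies $D(w)\le\|w\|$ and $D(cw)\ge\min(c,1)D(w)$ for $c>0$.

**Elementary bounds.** For $|x|\le1/K$, condition (A) gives
$$|\psi_i''(x)-1|\le K|x|,\qquad|\psi_i'(x)-x|\le Kx^2/2,\qquad\psi_i(x)\le(1+K|x|/3)x^2/2. \tag{A.1}$$
Thus $E\cosh(\varepsilon_i/K)\le e^{2/(3K^2)}\le1+K^{-2}$, and so $E\varepsilon_i^4\le24K^2$. If $P$ is the orthogonal projection onto a subspace of $V_A$, it follows that
$$E\sum_i(P\varepsilon)_i^4\le27K^2\xi_n. \tag{A.2}$$
We also have, for every real $x$,
$$E\exp\{tg_i(x)+c_td(x)^2\}\le1. \tag{A.3}$$
Indeed, where $\psi_i(x)$ is finite, $-\log Ee^{tg_i(x)}=t\psi_i(x)-\psi_i(tx)$, and this increases as $x$ moves away from zero. For $|x|\le1/(2K)$ it is at least $c_tx^2(1-K|x|)\ge c_td(x)^2$. Beyond that range it is at least $c_t/(8K^2)\ge c_td(x)^2$.

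By (A) and (B), we can choose $\gamma=\gamma_n$ such that
$$K\gamma\to0,\qquad\log(1/\gamma)=o(L),\qquad\gamma^{-25}\xi_n(\log L)^3=o(L).$$
For $r\ge L$ put $\omega=\log(r/\gamma)\le\gamma^{-1}\log r$. Then, uniformly in $r\ge L$,
$$\omega=o(r),\qquad\gamma^{-22}\xi_n\omega^3=o(r). \tag{A.4}$$

**A reference fit.** Let $h_0=\gamma^{11}/\log L$ and
$$V_*=\{a\in V_A:a_i=0\text{ whenever }h_i>h_0\}.$$
Its codimension in $V_A$ is at most $\xi_n/h_0^2=o(r/\omega)$. Let $P$ be the orthogonal projection onto $V_*$, and let $v=P\varepsilon$. Choose $\tilde\beta$, supported in $A$, with $w(\tilde\beta)=v$. We claim that
$$\mathcal E=\Big\{\|v\|_\infty\le\gamma^5,\ \sum_iv_i^4\le\gamma^3L\Big\}$$
has probability tending to one.

The second bound follows from (A.2). For the first, only indices with $0<h_i\le h_0$ matter. For these, $|P_{ij}|\le\sqrt{h_ih_0}$ and $\sum_jP_{ij}^2\le h_i$. Chernoff's bound with multiplier $\gamma^5/(2\sqrt{h_ih_0})$ gives
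$$P(|v_i|>\gamma^5)\le2\exp\Big\{-\frac{\log L}{4\gamma}\sqrt{h_0/h_i}\Big\}\le\frac{2h_i^2}{Lh_0^2}.$$
These probabilities sum to $o(1)$, which proves the claim.

Let $\mathcal C=\{a\in V_*:\|a\|_\infty\le\gamma^4\}$. Let $\pi(z)$ be the point of $\mathcal C$ nearest to $z$, and put $y(z)=z-\pi(z)$. Both $\pi(z)$ and $y(z)$ have norm at most $\|z\|$. Also $\langle y(z),a\rangle\le\langle y(z),\pi(z)\rangle$ for all $a\in\mathcal C$. On $\mathcal E$ we have $\pm v/\gamma\in\mathcal C$. Since $\varepsilon-v\perp V_*$, on $\mathcal E$ we obtain
$$|\langle v,y(z)\rangle|\le\gamma\|z\|^2,\qquad\langle\varepsilon-v,z\rangle\le\langle\varepsilon,y(z)\rangle+\gamma\|z\|^2. \tag{A.5}$$

The first lemma confines the large coordinates of all relevant vectors to one small set. Its proof adapts the leverage-reducing reweighting of Cohen et al. (2015).

**Lemma 1.** *Let $V'\subset V\subset\mathbb R^n$ be subspaces with $\dim V-\dim V'\le q$. Suppose the squared leverages of $V'$ sum to at most $\xi$. For $R\ge1$, the set*
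$$J=\Big\{i:|w_i|>1\text{ for some }w\in V\text{ with }\sum_j\min(w_j^2,1)\le R\Big\}$$
*has at most $8qR+16\xi R^2$ elements.*

*Proof.* Choose one witness $w$ for each $i\in J$, and take $\alpha>0$ with $\alpha\|w\|^2\le R$ for all witnesses. Let $x_i^T$ be the rows of a matrix whose columns are an orthonormal basis of $V$. Minimize
$$\log\det M+\frac1{4R}\sum_i\zeta_i,\qquad M=\alpha I+\sum_ie^{-\zeta_i}x_ix_i^T,$$
over $\zeta\in[0,\infty)^n$. A minimizer exists because $M\succeq\alpha I$. At it, $e^{-\zeta_i}x_i^TM^{-1}x_i\le1/(4R)$, with equality on $J_1=\{i:\zeta_i>0\}$.

Write a witness as $w_i=x_i^Tc$. By Cauchy–Schwarz, $e^{-\zeta_i}w_i^2\le c^TMc/(4R)$. At most $R$ coordinates of $w$ exceed one in absolute value, so $c^TMc\le2R+c^TMc/4$. Hence $c^TMc\le4R$, and $|w_i|\le1$ outside $J_1$. Thus $J\subset J_1$.

Write $M=M_0+M_1$, where $M_1$ is the part of the sum indexed by $J_1$. The quantity
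$$\operatorname{tr}(M^{-1}M_1)=\dim V-\operatorname{tr}\{(M_0+M_1)^{-1}M_0\}$$
is increasing in $M_1$. Replacing the weights in $M_1$ by one gives
$$\frac{|J_1|}{4R}\le\sum_{i\in J_1}\|x_i\|^2\le q+\sqrt{|J_1|\xi}\le q+\frac{|J_1|}{8R}+2R\xi .\qquad\square$$

The next lemma removes the dimension of the true model from the counting problem. All $o(\cdot)$ terms below are uniform in $T$ and $r$.

**Lemma 2.** *Let $T\subset A^c$, $k=|T|$ and $r\ge(k+1)L$. There is a deterministic list of $e^{o(r)}$ subspaces, each of dimension at most $k+o(r/\omega)$, with the following property. Every $w\in V_{A\cup T}$ with $D(w)^2\le r$ can be written as $w=u+a$, where $u$ belongs to a listed subspace and*
$$a\in\mathcal C,\qquad\|a\|^2\le4r,\qquad\sum_i\min(u_i^2,\gamma^2)\le12r. \tag{A.6}$$

*Proof.* Since $K\gamma\to0$, we have $\sum_i\min(w_i^2,\gamma^2)\le2r$. Apply Lemma 1 to $w/\gamma$, with $V'=V_A$. All coordinates with $|w_i|>\gamma$ lie in a set $J$ that does not depend on $w$, and $\log(1+|J|)=O(\omega)$.

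Let $N=\lceil\omega/\gamma^3\rceil$, and let $x_i^T$ be the rows of an orthonormal basis matrix of $V_*$. Assign the observations independently and uniformly to classes $E_1,\dots,E_N$. For each $j$,
$$E\Big\|N\sum_{i\in E_j}x_ix_i^T-I\Big\|_F^2\le N\xi_n .$$
Fix a partition for which these squared norms sum to at most $N^2\xi_n$. Each matrix $N\sum_{E_j}x_ix_i^T$ then has at most $4N^2\xi_n$ eigenvalues below $1/2$. So there is a subspace $V^j\subset V_*$, of codimension at most $4N^2\xi_n$, on which $\|a\|^2\le2N\|a_{E_j}\|^2$.

Given $w$, choose $j$ with $\sum_{i\in E_j}\min(w_i^2,\gamma^2)\le2r/N$. Put
$$F_1=\{i\in E_j:|w_i|>\gamma\},\qquad V'=\{a\in V^j:a_{F_1}=0\}.$$
Then $F_1\subset J$ and $|F_1|\le2\gamma r/\omega$. Let $\Pi_1$ be the least squares map onto $V'$ that uses only the coordinates in $E_j\setminus F_1$. It is linear and is the identity on $V'$. Moreover,
$$\|\Pi_1w\|^2\le2N\|w_{E_j\setminus F_1}\|^2\le4r .$$

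For a set $F_2$, let $\Pi_2$ be the orthogonal projection onto $V''=\{a\in V':a_{F_2}=0\}$. Start with $F_2=\emptyset$. As long as $a=\Pi_2\Pi_1w$ has a coordinate with $|a_i|>\gamma^4$, add one such $i$ to $F_2$. Every $f\in V_A$ satisfies $f_i^2\le h_i\|f\|^2$, so by Pythagoras this step decreases $\|a\|^2$ by at least $\gamma^8/h_i$.

At termination, $a\in\mathcal C$ and $\sum_{i\in F_2}h_i^{-1}\le4r/\gamma^8$. Hölder's inequality and (A.4) give
$$|F_2|\le(4r/\gamma^8)^{2/3}\xi_n^{1/3}=o(r/\omega).$$
Also $F_2\subset\{i:h_i\ge\gamma^8/(4r)\}$, a fixed set of size at most $16\xi_nr^2/\gamma^{16}\le e^{C\omega}$.

The map $\Pi_2\Pi_1$ is a linear projection of $V_{A\cup T}$ onto $V''$. Hence $u=w-a$ lies in its kernel, whose dimension is at most
$$k+\xi_n/h_0^2+4N^2\xi_n+|F_1|+|F_2|=k+o(r/\omega).$$
The kernel is determined by $(j,F_1,F_2)$, for which there are $e^{o(r)}$ choices. The last bound in (A.6) follows from $\min(|u_i|,\gamma)\le\min(|w_i|,\gamma)+|a_i|$. $\square$

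On large coordinates we bracket a power of the likelihood ratio, in the tradition of Wong and Shen (1995).

**Lemma 3.** *For each $i$, the set $\{|x|>\gamma\}$ has a deterministic partition into at most $C\gamma^{-3}$ intervals $\mathcal I$ such that $Ee^{\Phi_i(\mathcal I)}\le1+C\gamma^3$, where*
$$\Phi_i(\mathcal I)=\sup_{x\in\mathcal I,\ |e|,|e'|\le2\gamma^4}\{tg_i(x+e)+c_td(x+e')^2\}+3\gamma^4|\varepsilon_i| .$$

*Proof.* Let $\bar g=\sup_xg_i(x)\ge0$. Chernoff's bound on the two tails of $\varepsilon_i$ gives $P(\bar g>z)\le2e^{-z}$. Taking $x=\pm1/K$ gives $|\varepsilon_i|\le K(1+\bar g)$.

The function $e^{tg_i(x)}$ is unimodal. It is continuous on $\mathbb R$, because $\psi_i$ tends to infinity at any finite endpoint of its open domain. Therefore $f(x)=\exp\{tg_i(x)+c_td(x)^2\}$ has total variation at most $Ce^{t\bar g}$. Its expected variation is an atomless measure of mass at most $C$. Divide $\mathbb R$ into at most $C\gamma^{-3}$ intervals of measure at most $\gamma^3$. By (A.3), $E\sup f\le1+\gamma^3$ on each of them.

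For $|x|>\gamma$ put $x^-=x-2\gamma^4\operatorname{sgn}(x)$. Partition each of the two half-lines according to the interval that contains $x^-$. If $|e|\le2\gamma^4$, then $x+e=\varrho x^-$ with $1\le\varrho\le1+5\gamma^3$. Concavity and $g_i(0)=0$ give
$$g_i(x+e)\le\varrho g_i(x^-)\le g_i(x^-)+5\gamma^3\bar g .$$
Since $d^2$ is 1-Lipschitz and $K\gamma\le1$,
$$\Phi_i(\mathcal I)\le\log\sup_{x\in\mathcal I}f(x^-)+C\gamma^3(1+\bar g).$$
Consequently,
$$Ee^{\Phi_i(\mathcal I)}\le1+\gamma^3+E\big[e^{1+t\bar g}\{e^{C\gamma^3(1+\bar g)}-1\}\big]\le1+C\gamma^3,$$
where the last step uses $t<1$ and the tail bound for $\bar g$. $\square$

**Lemma 4.** *Fix $t,\delta\in(0,1)$. With probability tending to one, for all $T\subset A^c$ and all $w\in V_{A\cup T}$,*
$$t\{G(v+w)-G(v)\}+c_tD(w)^2\le|T|\log p+\delta\{D(w)^2+(|T|+1)L\}. \tag{A.7}$$

*Proof.* Denote the left side by $F(w)$. Fix $T$, let $k=|T|$, and let $r=2^l(k+1)L$ for an integer $l\ge0$.

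*Step 1: counting.* Let $U$ be a subspace listed in Lemma 2, of dimension $q$. Consider the vectors $u\in U$ that satisfy the last bound in (A.6). The *pattern* of $u$ consists of the set $B=\{i:|u_i|>\gamma\}$ and, for $i\in B$, the interval $\mathcal I_i$ of Lemma 3 that contains $u_i$. Note that $|B|\le12r/\gamma^2$.

By Lemma 1 with $V'=\{0\}$, all these sets $B$ lie in one set of size at most $96qr/\gamma^2$. The pattern is therefore determined by the signs of at most $Cqr\gamma^{-5}$ affine functions on $U$. Now $N\ge q$ affine functions on $\mathbb R^q$ have at most $\sum_{j\le q}2^j\binom Nj\le(2eN/q)^q$ sign vectors in $\{-,0,+\}^N$. So the number of patterns is at most
$$(Cr\gamma^{-5})^q\le k^ke^{o(r)},$$
with $0^0=1$. Here we used $q\le k+o(r/\omega)$, $r/k\ge L$ and $\log(1/\gamma)=o(L)$.

For each pattern, define the symmetric convex set
$$\mathcal Z=\{u_{B^c}:u\in U\}\cap\{z:\|z\|_\infty\le\gamma,\ \|z\|^2\le12r\}.$$
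By the usual volume argument there is $\mathcal N\subset\mathcal Z$ with $\mathcal Z\subset\mathcal N+\gamma\mathcal Z$ and $|\mathcal N|\le(3/\gamma)^q=e^{o(r)}$. For given $k$ and $r$, the number of choices of $T$, $U$, a pattern and $z_0\in\mathcal N$ is thus at most
$$\binom pkk^ke^{o(r)}\le p^ke^{o(r)}. \tag{A.8}$$
The cancellation of $k^k$ in (A.8) is what preserves the constant one.

*Step 2: expansion.* Work on $\mathcal E$. Let $D(w)^2\le r$ and write $w=u+a$ as in Lemma 2. Take the pattern of $u$, and put $z=u_{B^c}\in\mathcal Z$. For $i\notin B$ we have $|v_i|+|w_i|\le2\gamma$, so (A.1) gives
$$g_i(v_i+w_i)-g_i(v_i)\le(\varepsilon_i-v_i)w_i-\tfrac12w_i^2+K\gamma w_i^2+Kv_i^2|w_i| .$$
The last two terms sum to $o(r)$, because $\|w_{B^c}\|^2=O(r)$ and $\sum_iv_i^4\le\gamma^3L$.

For $i\in B$, use the definition of $\Phi_i$ and the bound $-g_i(v_i)\le\gamma^4|\varepsilon_i|+\gamma^{10}$. Together these give
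$$F(w)\le\sum_{i\in B}\{\Phi_i(\mathcal I_i)-2\gamma^4|\varepsilon_i|\}+t\langle\varepsilon-v,w_{B^c}\rangle-\frac{t^2}2\|w_{B^c}\|^2+o(r).$$
We have $w_{B^c}=z+a-a_B$, with $\varepsilon-v\perp a$ and $-a\in\mathcal C$. Hence
$$\langle\varepsilon-v,w_{B^c}\rangle\le\langle\varepsilon-v,z\rangle+\gamma^4\sum_{i\in B}|\varepsilon_i|+o(r),$$
$$\|w_{B^c}\|^2=\|z+a\|^2-\|a_B\|^2\ge\|y(z)\|^2-o(r).$$

Choose $z_0\in\mathcal N$ with $z-z_0\in\gamma\mathcal Z$. Since $\|y(\cdot)\|$ is the distance to $\mathcal C$, we have $\|y(z)\|^2\ge\|y(z_0)\|^2-o(r)$. Let $\Omega=\sup_{z'\in\mathcal Z}\langle\varepsilon-v,z'\rangle\ge0$. The net property and (A.5) give
$$\langle\varepsilon-v,z\rangle\le\langle\varepsilon,y(z_0)\rangle+\gamma\Omega+o(r),\qquad\Omega\le2\max_{z_1\in\mathcal N}\langle\varepsilon,y(z_1)\rangle+o(r).$$
Finally, $|y_i(z_0)|\le\gamma^4$ for $i\in B$. Therefore
$$F(w)\le\Xi(z_0)+2\gamma\max_{z_1\in\mathcal N}\langle\varepsilon,y(z_1)\rangle+o(r), \tag{A.9}$$
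where
$$\Xi(z_0)=\sum_{i\in B}\Phi_i(\mathcal I_i)+t\sum_{i\notin B}\varepsilon_iy_i(z_0)-\frac{t^2}2\|y(z_0)\|^2 .$$

*Step 3: union bound.* For each choice counted in (A.8), the vector $y(z_0)$ is deterministic, with $\|y(z_0)\|_\infty\le2\gamma$ and $\|y(z_0)\|^2\le12r$. Independence, Lemma 3 and (A.1) give
$$\log Ee^{\Xi(z_0)}\le C\gamma^3|B|+CK\gamma r=o(r),\qquad\log Ee^{\langle\varepsilon,y(z_0)\rangle}\le12r .$$
Recall that $k\log p\le r$. By Markov's inequality and (A.8), outside an event of probability $2e^{-\delta r/8}$, all choices satisfy
$$\Xi(z_0)\le k\log p+\delta r/4,\qquad\langle\varepsilon,y(z_0)\rangle\le14r .$$
Then (A.9) gives $F(w)\le k\log p+\delta r/2$. The exceptional probabilities sum to $o(1)$ over $k,l\ge0$. For a given $w$, take the smallest $l$ with $D(w)^2\le r$. Then $r\le2D(w)^2+(k+1)L$, which proves (A.7). $\square$

Taking $t$ close to one and then $\delta$ small proves (1).

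**Lemma 5.** *Uniformly over $R\subsetneq A$, with $m=|A\setminus R|$,*
$$\operatorname{dist}(v,V_R)\le\sqrt{2m\log s}+o_p(\sqrt{mL}).$$

*Proof.* Let $U_R$ be the orthogonal complement of $V_*\cap V_R$ in $V_*$. It has dimension at most $m$. The projection $e_R$ of $v$ onto $U_R$ satisfies $\operatorname{dist}(v,V_R)\le\|e_R\|$.

Fix $\delta>0$ and put $\varrho^2=2m\log s+\delta mL=O(mL)$. Take a $\gamma\varrho$-net of the sphere of radius $\varrho$ in $U_R$, of size at most $(3/\gamma)^m=e^{o(mL)}$. For a net point $z$, (A.5) gives $\langle v,z\rangle\le\langle\varepsilon,\pi(z)\rangle+\gamma\varrho^2$ on $\mathcal E$. By (A.1),
$$P\{\langle\varepsilon,\pi(z)\rangle>\varrho^2\}\le\exp[-\{1-o(1)\}\varrho^2/2].$$
There are at most $s^m$ sets $R$ for each $m$. So the total exceptional probability is at most $\sum_{m\ge1}e^{-\delta mL/2+o(mL)}\to0$. Outside this event, $(1-\gamma)\|e_R\|\le(1+\gamma)\varrho$ for every $R$. Since $\delta$ is arbitrary, the lemma follows. $\square$

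The last lemma uses the second-order condition at a minimizer, as Chen et al. (2010) do for bridge penalties.

**Lemma 6.** *Assume (C). Let $\hat\beta$, with support $S$, minimize $Q_n$ over the slab $\{\max_{j\ge1}|\beta_j|\le\bar R\}$, where $\tau_nL(s+1)\le\bar R\le\infty$. Uniformly over such $\bar R$ and $\hat\beta$,*
$$n\sum_jp_{SELO}(\hat\beta_j)\ge L|S|-o_p(L)(|S\setminus A|+1).$$

*Proof.* For $x>0$, direct calculation gives
$$\lambda_n-p_{SELO}(x)\le\frac{\lambda_n\tau_n}{x+\tau_n},\qquad-p_{SELO}''(x)\ge\frac{\lambda_n\tau_n}{(x+\tau_n)^3}.$$
The score equation for the intercept gives $\sum_ib'(\hat\theta_i)=\sum_iY_i$. If $0<|\hat\beta_j|<\bar R$, then $\partial^2Q_n/\partial\beta_j^2\ge0$ at $\hat\beta$, so $-p_{SELO}''(|\hat\beta_j|)\le\Gamma_n$. Therefore
$$\frac{\tau_n}{|\hat\beta_j|+\tau_n}\le(\Gamma_n\tau_n^2/\lambda_n)^{1/3}=\frac{o_p(1)}{s+1}.$$
If $|\hat\beta_j|=\bar R$, the left side is at most $1/\{L(s+1)\}$. Sum over $j\in S$ and use $|S|\le s+|S\setminus A|$. $\square$

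**Proof of (ii) and of the last assertion.** We first show that, with probability tending to one, every $\beta$ with support $S\ne A$ satisfies
$$\ell_n(\beta)-L|S|\le\ell_n(\tilde\beta)-Ls-\tfrac12\eta(k+m)L. \tag{A.10}$$
Put $x=(k+m)L$, $\kappa=\sqrt{2k\log p}$, $\Lambda=\ell_n(\beta)-\ell_n(\tilde\beta)$ and $D_1=D\{w(\beta)-v\}$. Fix an integer $N\ge32/\eta$. By Lemma 4, uniformly in $\beta$ and in $t\in\{1/N,\dots,1-1/N\}$,
$$\Lambda\le\frac{\kappa^2}{2t}-\Big\{\frac{1-t}2-o_p(1)\Big\}D_1^2+o_p(x). \tag{A.11}$$
We claim that
$$\Lambda\le\kappa^2/2-M_S+8x/N+o_p(x). \tag{A.12}$$

Since $\kappa^2\le2x$, the choice $t=1-1/N$ gives $\Lambda\le\kappa^2/2+2x/N+o_p(x)$. This proves (A.12) when $M_S\le6x/N$. By (C), that case includes every $S$ with $m=0$.

Now let $M_S>6x/N$, and put $D_0=\kappa+\sqrt{2M_S}$. As $M_S\le2x$, we have $D_0^2\le12x$. Let $v_R$ be the projection of $v$ onto $V_R$, where $R=A\cap S$. Then $w(\beta)-v_R=w(\beta')$ for some $\beta'$ supported in $S$. By Lemma 5 and (D),
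$$D_1\ge\Delta_S-\|v-v_R\|\ge D_0-o_p(\sqrt x).$$
Let $t^*=\kappa/D_0$. Then $(1-t^*)^2=2M_S/D_0^2>1/N$, so there is a grid point $t\in[t^*,t^*+1/N]$. For this $t$, (A.11) gives
$$\Lambda\le\kappa D_0-D_0^2/2+D_0^2/(2N)+o_p(x).$$
Since $\kappa D_0-D_0^2/2=\kappa^2/2-M_S$, this proves (A.12). Finally, $\kappa^2/2-M_S=(k-m)L-\eta x$, and (A.10) follows.

Let $\hat\beta$ minimize $Q_n$ over a slab as in Lemma 6 that contains $\tilde\beta$; the case $\bar R=\infty$ is included. The inequality $Q_n(\hat\beta)\le Q_n(\tilde\beta)$ gives
$$\ell_n(\hat\beta)-L|S|\ge\ell_n(\tilde\beta)-Ls-o_p(L)(k+1). \tag{A.13}$$
With (A.10), this forces $S=A$.

Suppose the oracle MLE exists. The upper level sets of $\ell_n$ are closed and convex, and they are compact when restricted to vectors supported in $A$. In particular, they contain no ray in the intercept direction. They are therefore compact within each slab with $\bar R<\infty$, and $Q_n$ attains its minimum there. For all large $\bar R$, the minimizer has support $A$. Hence $\inf Q_n$ equals the infimum over vectors supported in $A$, which is attained. $\square$

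**Proof of (i) and (iii).** Let $\bar v=H\varepsilon$, and apply $\psi'$ to vectors coordinatewise. By (A.1), (A.2) and (E),
$$K\|\bar v\|_\infty=o_p(1),\qquad K\max_i\sqrt{h_i}\to0,\qquad\|\bar v-\psi'(\bar v)\|=o_p(1).$$
Thus, with probability tending to one, $\psi_i''\ge1/2$ for all $i$ throughout the unit ball about $\bar v$ in $V_A$. On the boundary of that ball,
$$G-G(\bar v)\le\|\bar v-\psi'(\bar v)\|-1/4<0 .$$
So the oracle MLE exists, and hence so does $\hat\beta$.

Put $\hat w=w(\hat\beta)$. By (A.13) with $S=A$, and Lemma 4 with $T=\emptyset$, we have $D(\hat w-v)=o_p(\sqrt L)$.

We next show that $|\hat\beta_j|\ge|\beta_j^*|/4$ for all $j\in A$, with probability tending to one. Suppose $\hat\beta_j=\alpha\beta_j^*$ with $|\alpha|<1/4$, and let $R=A\setminus\{j\}$. Then $(\hat w-v_R)/(1-\alpha)=w(\beta')$ for some $\beta'$ supported in $R$. By (D), Lemma 5 and $\log s\le L$,
$$D(\hat w-v)\ge\tfrac34\big(\sqrt{2L}+\sqrt{2\log s}\big)-\sqrt{2\log s}-o_p(\sqrt L)\ge\tfrac12\sqrt{2L}-o_p(\sqrt L),$$
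which is a contradiction.

It follows that $|p_{SELO}'(\hat\beta_j)|\le16\lambda_n\tau_n/\rho_n^2$ for $j\in A$. The score equations and (E) then give
$$\|H\{\varepsilon-\psi'(\hat w)\}\|\le16\sqrt{ns/\phi_n}\,\lambda_n\tau_n/\rho_n^2\to0 .$$
Let $e=\hat w-\bar v\in V_A$. Convexity and the curvature bound on the unit ball give
$$\tfrac12\|e\|\min(\|e\|,1)\le\langle\psi'(\hat w)-\psi'(\bar v),e\rangle\le o_p(1)\|e\| .$$
Thus $\|e\|=o_p(1)$. The matrix $O=Z_A(nI_A)^{-1/2}$ has orthonormal columns, so
$$\|\sqrt nI_A^{1/2}(\hat\beta_A-\beta_A^*)-O^T\varepsilon\|=o_p(1).$$
Since $E\|O^T\varepsilon\|^2=s+1$, part (i) follows.

For a fixed vector $c$, put $\alpha=OB_n^Tc$. Then $\|\alpha\|^2\to c^T\Sigma c$ and $|\alpha_i|\le C\sqrt{h_i}$. Hence $\sum_i\alpha_i^4E\varepsilon_i^4\le CK^2\xi_n\to0$. Lyapunov's theorem and the Cramér–Wold device prove (iii). $\square$

### A.2. Proof of Corollary 1

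We use the small-ball argument of Lecué and Mendelson (2017). Take $\eta=1/9$. Then $M_S>0$ implies $k<2m$, so only vectors with at most $3s+1$ nonzero entries occur in (D).

The sets $\{x:|u_0+\sum_ju_jx_j|\ge c_1\}$, indexed by such unit vectors $u$, form a class of VC dimension $O\{(s+1)\log p\}=o(n)$. By the Vapnik–Chervonenkis inequality, with probability tending to one each of these sets contains at least $c_2n/2$ rows. The constant $K$ is bounded, and the $W_i$ are bounded above and away from zero. On that event, therefore,
$$\phi_n\ge c,\qquad\Delta_S^2\ge cn\min(m\rho_n^2,1).$$
This proves (D).

Also $h_i\le C(1+\sum_{j\in A}X_{ij}^2)/n$, so $\xi_n=O_p\{(s+1)^2/n\}$. The first growth condition gives (B). The second pair gives (B) and (E). These conditions hold in probability, hence almost surely along a further subsequence of any subsequence. Theorem 1, applied conditionally on the design, completes the proof. $\square$

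### A.3. Proof of Theorem 2

Here $a_n=2L$. By Theorem 1 and (A.13), with probability tending to one, $\hat\beta$ exists, has support $A$, and satisfies $\ell_n(\hat\beta)\ge\ell_n(\tilde\beta)-o_p(L)$. By (A.10), uniformly over all $\beta$ with support different from $A$,
$$GIC(\beta)\ge-2\ell_n(\tilde\beta)+2Ls+\eta L\ge GIC(\hat\beta)+\eta L-o_p(L).$$
This proves both (a) and (b). $\square$
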